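# Can One Run Reveal That an Algorithm Adds No Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run auditing lower bounds an algorithm's privacy parameter by guessing many independently chosen inputs, called canaries, from a single output. Keinan, Shenfeld and Ligett show that interference between canaries limits such audits, and propose additional canaries and adaptive guessing as remedies. We determine how far such remedies can go against an algorithm that uses no randomness at all. Every task with an $\varepsilon$-differentially private solution has a deterministic solution on which no adaptive one-run audit, whatever its canaries, certifies more than $\varepsilon+\ln\ln N+3$, where $N$ is of the order of the dataset's bit length. This is optimal up to an additive constant. For algorithms that see only the sum of $d$-dimensional vectors, estimate it, and have at most $L$ possible outputs per input, the corresponding value is $(1+o(1))\ln\ln(d/L)$. In that setting, a single many-valued canary certifies exponentially more.

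## 1 Introduction

A privacy audit tests a claim of differential privacy (DP) by producing a statistical lower bound on the privacy parameter. Classic auditing runs the algorithm many times on two neighboring datasets. One-run auditing (ORA), due to Steinke, Nasr and Jagielski [18], runs it once. The auditor chooses each row from a pair of options by a fair coin, and then guesses the coins from the output.

Keinan, Shenfeld and Ligett [11] characterize the best accuracy of ORA for a given algorithm and given pairs. They identify interference between rows as its main obstacle, and show that ORA fails on the exact XOR and the exact count of $n$ bits. They also suggest two improvements: more canaries per coordinate, and Adaptive ORA (AORA), in which each coin is revealed after its turn.

These two deterministic examples have a binary universe, so the auditor has no freedom to design canaries. Over a rich universe, that freedom is powerful. If the noise of the Gaussian mechanism is frozen at a known value, the pairs $(0,2^{-i}e_1)$ reveal all $n$ coins. One might hope that good canaries and adaptive guessing expose every useful algorithm that adds no noise.

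We show that this hope fails, and we find how much of it survives. As in [11], the auditor knows the algorithm and is computationally unbounded. The algorithm is fixed first, so it has no secret seed to hide behind.

### 1.1 Our Contributions

In Section 4 we show that the noise can always be removed. Any randomized algorithm can be replaced by a deterministic one that solves the same task, while the best probability of reaching any set of audit scores grows by a factor of at most $18N^2$ (Theorem 4.1). This holds for all choices of pairs simultaneously. If the original algorithm is $(\varepsilon,N^{-4})$-DP, then AORA certifies at most $\varepsilon+\ln\ln N+3$ for its replacement (Corollary 4.2).

In Section 5 we prove a matching lower bound. There is a task that a randomized algorithm solves without reading the data, but on which non-adaptive ORA certifies $\ln\ln N-O(1)$ against every deterministic solution (Theorem 5.2).

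In Section 6 we study vector sums, the basic operation of DP-SGD. Consider an algorithm that depends only on the sum, estimates it with nontrivial accuracy, and has at most $L$ possible outputs per input. Put $K=(d+1)/L$. The smallest level to which such an algorithm can hold the auditor is as follows.

| Auditor | Level | Reference |
|---|---|---|
| ORA or AORA, with the best pairs | $(1+o(1))\ln\ln K$ | Corollary 6.5 |
| The best valid one-run auditor | $\ln K\pm O(1)$ | Proposition 6.6 |

In particular, ORA certifies an unbounded level against all such algorithms that use $\log_2d-\omega(1)$ random bits. With $\log_2d-O(1)$ bits, an algorithm can hold every one-run audit to a constant.

### 1.2 Related Work

The closest work is [11]. Xiang, Wang and Wang [20] also study interference as an obstacle to tight auditing. Other work improves the statistical analysis of the audit [1, 14, 21] or the design of canaries [5]. Mahloujifar, Melis and Chaudhuri [14] allow more than two options per row, an idea we use in Section 6.3. To our knowledge, no earlier work determines what the best pairs and the best adaptive guesser can certify against a useful algorithm designed to evade them.

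Canonne, Su and Vadhan [3] show that $O(\log d)$ expected random bits suffice to answer $d$ counting queries privately, and they derive lower bounds through rounding schemes [19]. See [8, 9] for later mechanisms. Our grid construction follows this line of work. Lemma D.1 is a form of the Lebesgue covering theorem, used in a similar way in [4, 19]. Such arguments find a point where many outputs meet. ORA needs more, since it must recover many independent coins despite their interference. We bridge this gap with hypercontractivity.

Our derandomization combines shared random thresholds, as in channel simulation [12] and its private version [13], with a union bound in the style of Newman [17]. There the random seed is independent of the input. Here no seed remains, and the canaries may depend on the whole algorithm. The task of Section 5 is a variant of the problem of finding a one in a dense string [10]. Its analysis uses the discrepancy method of Babai, Nisan and Szegedy [2].

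## 2 Preliminaries

An algorithm $M:X^n\to\mathcal O$ has a countable output set, and $M(o\mid D)$ is the probability of output $o$ on dataset $D$. It is $(\varepsilon,\delta)$-DP [6, 7] if
$$\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$$
for all events $E$ and all $D,D'$ that differ in one row. We write $\varepsilon(M)$ for the least $\varepsilon$ that works with $\delta=0$. A non-constant deterministic algorithm is not $(\varepsilon,\delta)$-DP for any finite $\varepsilon$ and any $\delta<1$.

A *pair vector* is $Z=(x_1,y_1,\dots,x_n,y_n)\in X^{2n}$. For $s\in\{-1,1\}^n$, row $i$ of the dataset $Z(s)$ is $x_i$ if $s_i=-1$ and $y_i$ otherwise. We allow $x_i=y_i$, which gives a fixed row, as in [18].

The auditor draws $S$ uniformly and obtains $O\sim M(Z(S))$. In ORA, the guesser sees $O$ and, for each $i$, either guesses $S_i$ or abstains. In AORA, it visits the indices in an adaptively chosen order, and learns $S_i$ after guessing or abstaining at $i$.

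The *score* $(V,R)$ consists of the number of correct guesses and the number of guesses taken. With $p(x)=e^x/(1+e^x)$, the reported bound at confidence $1-\beta$ is
$$\hat\varepsilon=\sup\{x\ge0:\Pr[\mathrm{Bin}(R,p(x))\ge V]\le\beta\},$$
where $\sup\emptyset=0$. Throughout, $0<\beta\le1/3$, and $O(1)$ terms may depend on $\beta$. Since $p(x)^k\le\exp(-ke^{-x}/2)$ for $x\ge0$,
$$V=R=k\quad\Longrightarrow\quad\hat\varepsilon\ge\ln k-\ln\big(2\ln(1/\beta)\big).\tag{1}$$

## 3 Problem Setting

We measure an algorithm by the largest bound that some audit reports with constant probability.

**Definition 3.1 (Certifiable Level).** The level $\varepsilon_{\rm AORA}(M)$ is the supremum of all $t$ for which some pair vector and AORA guesser achieve $\Pr[\hat\varepsilon>t]\ge1/2$. The level $\varepsilon_{\rm ORA}(M)\le\varepsilon_{\rm AORA}(M)$ is defined in the same way with ORA guessers.

**Definition 3.2 (Task).** A *task* assigns to each dataset $D$ a set $\mathcal G(D)\subseteq\mathcal O$ of acceptable outputs. An algorithm $A$ *solves* it if $\Pr[A(D)\in\mathcal G(D)]\ge1/4$ for every $D$.

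A deterministic solution is therefore correct on every dataset.

**Definition 3.3 (Size Bound).** Suppose that $\mathcal G(D)$ and the law of $A(D)$ depend on $D$ only through a statistic $\varphi(D)$. A number $N\ge\max\{n+1,50\}$ is a *size bound* if, as $Z$ varies, there are at most $e^N$ distinct maps $s\mapsto\varphi(Z(s))$.

For finite $X$, we can always take $\varphi(D)=D$ and $N=\max\{n+1,\,50,\,2n\ln|X|\}$.

Our upper bounds use the fact that an audit of a private algorithm has a doubly exponential tail. This holds even if the guesser uses its feedback to stop while it is ahead.

**Lemma 3.4 (Tail of an Adaptive Audit).** If $A$ is $(\varepsilon,\delta)$-DP and $t\ge\varepsilon+3$, then for every pair vector and AORA guesser,
$$\Pr[\hat\varepsilon>t]\le\beta^{e^{t-\varepsilon}/5}+n\delta.$$

All proofs appear in the appendices.

## 4 Removing the Noise

For a set of scores $W\subseteq\{0,\dots,n\}^2$, let $\mathrm{win}(M,Z,W)$ be the maximum of $\Pr[(V,R)\in W]$ over AORA guessers.

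**Theorem 4.1 (Derandomization Against All Audits).** Let $A$ solve a task, with statistic $\varphi$ and size bound $N$. There is a deterministic solution $M$, depending on $D$ only through $\varphi(D)$, such that for every pair vector $Z$ and every set of scores $W$,
$$\mathrm{win}(M,Z,W)\le18N^2\cdot\mathrm{win}(A,Z,W).$$

The theorem makes no privacy assumption. Since $W$ is arbitrary, it covers every rule for turning a score into a verdict.

The construction draws a threshold for each output, once and for all. On input $D$, it returns an acceptable output whose probability under $A(D)$ reaches its threshold. For a fixed $Z$, the auditor's winning probability is then bounded by a sum of independent terms, one per output. Each term is at most the probability of winning without seeing the output. This gives enough concentration for a union bound over all $Z$.

**Corollary 4.2 (A Ceiling for AORA).** If $A$ is $(\varepsilon,N^{-4})$-DP, then every AORA audit of $M$ satisfies
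$$\Pr[\hat\varepsilon>\varepsilon+\ln\ln N+3]\le19/N.$$
In particular, $\varepsilon_{\rm AORA}(M)\le\varepsilon+\ln\ln N+3$.

For example, let $A$ be finite-precision DP-SGD, and accept the models whose training loss is at most the median loss of $A(D)$. Then $M$ achieves that loss on every dataset. Unless it is constant, it has no DP guarantee.

By (1), classic auditing of a non-constant deterministic algorithm certifies $\ln r-O(1)$ in $r$ runs. So for constant $\varepsilon$, the best adaptive use of all $n$ canaries is worth only $O(\log N)$ classic runs.

## 5 Optimality of the Ceiling

The term $\ln\ln N$ comes from a union bound, so it could be an artifact of the proof. We show that it is necessary.

Let $\mathbb F$ be the field with $2^\ell$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace. Fix $a_1,\dots,a_{8\ell}\in\mathbb F$ such that, for every $z\ne0$, at least a quarter of the bits $\mathrm{Tr}(a_cz)$ equal $1$. Such elements exist: by Hoeffding's inequality, a random choice fails with probability at most $2^\ell e^{-\ell}<1$.

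**Definition 5.1 (Product Witness).** The universe is $\mathbb F$ and the output set is $[8\ell]$. Write $\pi(D)=D_1\cdots D_n$. An output $c$ is acceptable if $\pi(D)=0$ or $\mathrm{Tr}(a_c\pi(D))=1$.

A uniformly random output solves this task and is $0$-DP.

**Theorem 5.2 (Every Deterministic Solution Is Exposed).** Let $\ell\ge64$, $k=\lfloor\frac13\log_2\ell\rfloor-1$ and $n\ge k$. For every deterministic solution of Product Witness, there are pairs for the first $k$ rows such that, with the other rows fixed to $1$, the $2^k$ resulting datasets have distinct outputs.

With these pairs, ORA recovers $k$ coins with certainty. For $k\le n\le\ell$, the size bound $N=2n\ell$ satisfies $\ln k=\ln\ln N-O(1)$. Combining (1) with Corollary 4.2 gives the following.

**Corollary 5.3 (The Ceiling Is Tight).** For Product Witness with these parameters, the minima of $\varepsilon_{\rm ORA}(M)$ and of $\varepsilon_{\rm AORA}(M)$ over deterministic solutions are both $\ln\ln N\pm O(1)$.

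## 6 Vector Sums: A Case Study

Let the universe be the closed Euclidean unit ball $B\subseteq\mathbb R^d$, as for clipped gradients.

**Definition 6.1 (Aggregator).** An *aggregator* is an algorithm on $B^n$, with a finite output set in $\mathbb R^d$, whose output probabilities are Borel functions $M(o\mid u)$ of the sum $u=\sum_iD_i$. It has *list size* $L$ if at most $L$ outputs have positive probability at each $u$. It is *$\gamma$-accurate* if, at each $u$, its output is within Euclidean distance $n/2$ of $u$ with probability at least $1-\gamma$.

Aggregators are a $d$-dimensional counterpart of the symmetric binary algorithms of [11], which are functions of a count. An aggregator that uses $b$ random bits has list size $2^b$. The accuracy requirement is weak, since the constant output $0$ has error at most $n$. Throughout this section, $1\le L\le d+1$ and $K=(d+1)/L$.

### 6.1 Canaries That Overcome Interference

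**Theorem 6.2 (Every Low-Randomness Aggregator Is Exposed).** Let $M$ be a $\gamma$-accurate aggregator with list size $L$, and suppose $K\ge e^{10}$. For every integer
$$1\le k\le\min\Big\{\frac{\ln K}{4\ln\ln K},\ \frac n2-3\Big\},$$
some pair vector and ORA guesser achieve $V=R=k$ with probability at least $1-\gamma-1/\ln K$.

The fixed rows move the sum to a point where, under a small Gaussian perturbation, each output is possible with probability at most $1/K$. The perturbation is then split among $k$ canaries. Flipping one coin resamples only a $1/k$ fraction of its variance, but hypercontractivity shows that this is enough to change the output.

### 6.2 Aggregators That Evade Every Choice of Canaries

**Theorem 6.3 (A Matching Aggregator).** For all $n,d,L$, there is an aggregator $M^*$ with error always at most $24d^{5/2}$, whose only randomness is one uniform draw from $[L]$, such that every AORA audit satisfies
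$$\Pr[\hat\varepsilon>\ln\ln(4K)+4]\le(4K)^{-3}.$$

The bound does not depend on the number of canaries. For $L=1$, the algorithm rounds the sum to the nearest point of an explicit lattice, using $O(d^2)$ arithmetic operations.

Theorem 4.1 gives a much smaller error, of the same order as that of the Gaussian mechanism.

**Proposition 6.4 (Gaussian Accuracy Without Noise).** For $nd\ge3$, there is a deterministic aggregator with error $O(\sqrt{d\ln(nd)})$ and $\varepsilon_{\rm AORA}\le\ln\ln(nd)+O(1)$.

**Corollary 6.5 (Certifiable Level for Sums).** Let $K\ge e^{10}$ and $n\ge48d^{5/2}$. Over $0$-accurate aggregators with list size $L$,
$$\ln\ln K-\ln\ln\ln K-O(1)\le\inf_M\varepsilon_{\rm ORA}(M)\le\inf_M\varepsilon_{\rm AORA}(M)\le\ln\ln K+O(1).$$
For $L=1$, the condition on $n$ can be weakened to $n\ge C\sqrt{d\ln d}$, where $C$ is an absolute constant.

### 6.3 Beyond Pairs

One of the two logarithms is due to the binary guessing game. A *general one-run auditor* draws a dataset from any distribution, runs the algorithm once, and reports a function of its own coins and the output. It is *valid* if, for every algorithm $M'$, its report exceeds $\varepsilon(M')$ with probability at most $\beta$.

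**Proposition 6.6 (One Many-Valued Canary).** Let $n\ge6$.

1. For every $\gamma$-accurate aggregator with list size $L$, some valid auditor that randomizes a single row reports $\ln(\beta K/2)$ with probability at least $1-\gamma$.
2. On $M^*$, every valid auditor reports more than $1+\ln(4K+1)$ with probability at most $2\beta$.

## 7 Conclusions

No choice of pairs and no adaptive guesser can guarantee a bound above $\varepsilon+\ln\ln N+O(1)$ against a noiseless solution of an $\varepsilon$-privately solvable task, and the term $\ln\ln N$ is optimal. A small ORA or AORA bound is thus compatible with a complete absence of noise, even when the attack is optimal. For sums, a many-valued canary removes one of the two logarithms.

The evading algorithms are designed for that purpose, and the one in Theorem 4.1 need not be efficient. For sums, two questions remain open. One is whether the term $\ln\ln\ln K$ can be removed. The other is whether the lower bound of Corollary 6.5 extends to algorithms that see the individual rows.

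## A Problem Setting

**Proof of Lemma 3.4.** As in [18], we bound the success probability of each guess given the past. A randomized guesser is a mixture of deterministic ones, so assume the guesser is deterministic. Put $a=1-p(t)$, $b=1-p(\varepsilon)$ and $F=R-V$. Then $a\le e^{-t}$ and $b\ge e^{-\varepsilon}/2$, so $a\le b/10$.

*Step 1: a large bound requires many guesses and few errors.* Suppose the score gives $\hat\varepsilon>t$. By monotonicity, $\Pr[\mathrm{Bin}(R,a)\le F]\le\beta$. In particular, $(1-a)^R\le\beta$. Since $-\ln(1-a)=\ln(1+e^{-t})\le e^{-t}$, we get $R\ge e^t\ln(1/\beta)$.

Markov's inequality gives $Ra\ge(1-\beta)(F+1)\ge2F/3$, so $F\le0.15\,bR$. Therefore
$$0.6\,bR-F\ge0.45\,bR\ge\tfrac15e^{t-\varepsilon}\ln(1/\beta).\tag{2}$$

*Step 2: the excess confidence is small.* Let $q_j$ be the probability that step $j$ produces a correct guess, given $O$ and the coins revealed earlier. Set $q_j=0$ on histories of probability zero.

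For $\sigma\in\{-1,1\}$, let $E_{i,\sigma}$ be the event that the guesser guesses $\sigma$ for index $i$ at a step with $q_j>p(\varepsilon)$. The guesser does not read $S_i$ before visiting $i$, so this event is determined by $(O,S_{-i})$. Applying DP for each value of $S_{-i}$ and averaging,
$$\begin{aligned}
&\Pr[E_{i,\sigma},\,S_i=\sigma]-p(\varepsilon)\Pr[E_{i,\sigma}]\\
&\qquad=\frac b2\Big(\Pr[E_{i,\sigma}\mid S_i=\sigma]-e^\varepsilon\Pr[E_{i,\sigma}\mid S_i=-\sigma]\Big)\le\frac\delta2.
\end{aligned}$$
Summing over $i$ and $\sigma$ gives $\sum_j\mathbb E(q_j-p(\varepsilon))_+\le n\delta$.

*Step 3: a supermartingale.* Using fresh randomness hidden from the guesser, overrule a correct guess at step $j$ with probability $(q_j-p(\varepsilon))_+/q_j$. Let $F'$ count the guesses that are wrong or overruled. By Step 2, $\Pr[F'\ne F]\le n\delta$.

Given the past, each guess taken increases $F'$ with probability at least $b$. Also,
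$$e^{0.6b}\big(1-b(1-e^{-1})\big)\le1.$$
Hence the running value of $\exp(0.6\,bR-F')$ is a supermartingale starting at $1$. By (2) and Markov's inequality,
$$\Pr[\hat\varepsilon>t,\ F'=F]\le\beta^{e^{t-\varepsilon}/5}.\qquad\blacksquare$$

## B Removing the Noise

**Proof of Theorem 4.1.** Let $\lambda=8N$, and let $(U_o)_{o\in\mathcal O}$ be independent and uniform on $(0,1)$. Fix an enumeration of $\mathcal O$. Define $M(D)$ as the first $o\in\mathcal G(D)$ with
$$U_o\le\lambda A(o\mid D).$$
This depends on $D$ only through $\varphi(D)$. We show that some value of $(U_o)$ has all the required properties.

*Step 1: $M$ is defined everywhere.* For a given $D$, the probability that no output qualifies is
$$\prod_{o\in\mathcal G(D)}\big(1-\lambda A(o\mid D)\big)_+\le e^{-\lambda/4}=e^{-2N}.$$
Considering pair vectors with all rows fixed shows that $\varphi$ takes at most $e^N$ values. So $M$ is defined everywhere, except with probability at most $e^{-N}$.

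*Step 2: splitting an audit by outputs.* Fix $Z$ and $W$. A *plan* $\Gamma$ specifies the next index, and the guess or abstention there, as a function of the coins revealed so far. There are finitely many plans, and a deterministic guesser assigns a plan to each output. Let $T_\Gamma\subseteq\{-1,1\}^n$ be the set of coin vectors on which $\Gamma$ scores in $W$. Then
$$w:=\mathrm{win}(A,Z,W)=\sum_ow_o,\qquad w_o=\max_\Gamma\mathbb E_S\big[A(o\mid Z(S))\,\mathbf 1\{S\in T_\Gamma\}\big].$$
For $\theta>0$, define
$$v_o(\theta)=\max_\Gamma\Pr_S\big[S\in T_\Gamma,\ \lambda A(o\mid Z(S))\ge\theta\big].$$
Since $M(D)=o$ implies $\lambda A(o\mid D)\ge U_o$,
$$\mathrm{win}(M,Z,W)\le\sum_ov_o(U_o).\tag{3}$$

*Step 3: the range and mean of each term.* A guesser for $A$ may ignore the output and always follow the same plan. Hence
$$0\le v_o(\theta)\le\max_\Gamma\Pr[S\in T_\Gamma]\le w.$$
If $w=0$, the right side of (3) vanishes, so assume $w>0$.

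By Markov's inequality, $v_o(\theta)\le\lambda w_o/\theta$. Moreover, $v_o(\theta)$ is a multiple of $2^{-n}$, so it is zero for $\theta>2^n\lambda w_o$. Thus
$$\mathbb E\,v_o(U_o)\le\int_0^{2^n\lambda w_o}\min\{1,\lambda w_o/\theta\}\,d\theta=\lambda w_o(1+n\ln2)\le8N^2w_o.$$

*Step 4: the union bound.* For $x\in[0,1]$ we have $e^x\le1+2x$. By independence and monotone convergence,
$$\mathbb E\exp\Big(\frac1w\sum_ov_o(U_o)\Big)\le\exp\Big(\frac2w\sum_o\mathbb E\,v_o(U_o)\Big)\le e^{16N^2}.$$
So the right side of (3) exceeds $18N^2w$ with probability at most $e^{-2N^2}$.

This event depends on $Z$ only through the map $s\mapsto\varphi(Z(s))$. There are at most $e^N$ such maps and at most $2^{N^2}$ sets $W$. Including Step 1, the total failure probability is at most
$$e^{-N}+e^N2^{N^2}e^{-2N^2}<1.\qquad\blacksquare$$

**Proof of Corollary 4.2.** Take $t=\varepsilon+\ln\ln N+3$, and let $W$ be the set of scores with $\hat\varepsilon>t$. Since $e^3/5>4$ and $\beta<1/e$, Lemma 3.4 gives
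$$\mathrm{win}(A,Z,W)\le N^{-4}+nN^{-4}\le N^{-3}.$$
Theorem 4.1 now gives the probability bound, and $19/N<1/2$. $\blacksquare$

## C Optimality of the Ceiling

Write $\chi(z)=(-1)^{\mathrm{Tr}(z)}$ and $\Delta=(k2^{-\ell})^{1/2^k}$. The next estimate is an instance of the method of [2].

**Lemma C.1 (Discrepancy of the Product).** Let $a\in\mathbb F$ be nonzero. Let $h_1,\dots,h_k:\mathbb F^k\to[-1,1]$, where $h_i$ does not depend on coordinate $i$. For uniform $z\in\mathbb F^k$,
$$\Big|\mathbb E\Big[\chi(az_1\cdots z_k)\prod_ih_i(z)\Big]\Big|\le\Delta.$$

*Proof.* Apply Cauchy–Schwarz $k$ times. Application $i$ removes all factors coming from $h_i$ and replaces $z_i$ by two independent copies $z_i^0,z_i^1$. The $2^k$-th power of the left side is therefore at most
$$\mathbb E\prod_{\omega\in\{0,1\}^k}\chi\Big(a\prod_iz_i^{\omega_i}\Big)=\mathbb E\,\chi\Big(a\prod_i(z_i^0+z_i^1)\Big).$$
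The $k$ sums are independent and uniform. Averaging over the last one gives zero unless one of the others vanishes, which has probability at most $k2^{-\ell}$. $\blacksquare$

**Proof of Theorem 5.2.** Let $M$ be a deterministic solution. Draw $x_1,y_1,\dots,x_k,y_k$ independently and uniformly from $\mathbb F$, and fix the other rows to $1$. Put $m=2^k$. Enumerate $\{-1,1\}^k$, and let $D^1,\dots,D^m$ be the corresponding random datasets.

Put $b=8\ell\cdot2^m$. Since $m\le\ell^{1/3}/2$ and $\ell\ge64$,
$$m^2\log_2b\le\frac\ell8+\frac{\ell^{2/3}\log_2(8\ell)}4\le\frac{11\ell}{16}\le\ell-\log_2k.$$
Hence $\Delta\le b^{-m}$.

We show by induction on $r\le m$ that there are distinct outputs $c_1,\dots,c_r$ such that the event
$$E_r=\{M(D^j)=c_j\text{ for all }j\le r\}$$
has probability at least $b^{-r}$. The case $r=0$ is trivial, and the case $r=m$ proves the theorem.

Assume the claim for $r-1$. Let $z_i$ be the member of pair $i$ used by $D^r$, and condition on the other member of every pair. Each $D^j$ with $j<r$ omits at least one of the variables $z_i$. So the indicator of $E_{r-1}$ has the form $\prod_ih_i(z)$ required by Lemma C.1. Averaging over the conditioning,
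$$\big|\mathbb E[\mathbf 1_{E_{r-1}}\,\chi(a\pi(D^r))]\big|\le\Delta\qquad\text{for every }a\ne0.$$

Let $H$ be the event that $\mathrm{Tr}(a_{c_j}\pi(D^r))=0$ for all $j<r$. Its indicator is
$$\mathbf 1_H=2^{-(r-1)}\sum_{J\subseteq[r-1]}\chi\Big(\pi(D^r)\sum_{j\in J}a_{c_j}\Big).$$
Multiply by $\mathbf 1_{E_{r-1}}$ and take expectations. Each $J$ with $\sum_{j\in J}a_{c_j}=0$, including $J=\emptyset$, contributes $\Pr[E_{r-1}]$ to the sum. Each other $J$ contributes at least $-\Delta$. Also, $\Pr[\pi(D^r)=0]\le k2^{-\ell}\le\Delta$. Therefore
$$\Pr[E_{r-1},\,H,\,\pi(D^r)\ne0]\ge2^{-(r-1)}b^{-(r-1)}-2\Delta\ge2^{-m}b^{-(r-1)}.$$
The last step uses $2^{-(r-1)}\ge2\cdot2^{-m}$ and $2\Delta\le2b^{-m}\le2^{-m}b^{-(r-1)}$.

On this event, none of $c_1,\dots,c_{r-1}$ is acceptable for $D^r$, so $M(D^r)$ is a new output. There are only $8\ell$ outputs, so some new $c_r$ gives
$$\Pr[E_r]\ge\frac{2^{-m}b^{-(r-1)}}{8\ell}=b^{-r}.\qquad\blacksquare$$

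## D Vector Sums

### D.1 Canaries That Overcome Interference

**Lemma D.1 (A Point Where Every Output Is Rare).** Let $\mathcal O\subseteq\mathbb R^d$ be finite. Let $C_o\subseteq o+\alpha B$, for $o\in\mathcal O$, be Borel sets such that each point lies in at most $L$ of them. Let $\xi\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$ small enough that $\Pr[\xi\notin B]\le1/(d+1)$. Then some $u^*\in(\alpha+2)B$ satisfies
$$\Pr[u^*+\xi\in C_o]\le1/K\qquad\text{for every }o.$$

*Proof.* The functions $m_o(u)=\Pr[u+\xi\in C_o]$ are continuous and sum to at most $L$. Put $w_o=(m_o-L/(d+1))_+$. At each $u$, at most $d$ of these weights are positive. If $w_o(u)>0$, then $\|o-u\|\le\alpha+1$, since otherwise $m_o(u)\le\Pr[\xi\notin B]$.

Suppose no $u^*$ exists. Then
$$g(u)=\frac{\sum_ow_o(u)\,o}{\sum_ow_o(u)}$$
is continuous on $(\alpha+2)B$, and $\|g(u)-u\|\le\alpha+1$. For any $z\in B$, the map $u\mapsto z+u-g(u)$ sends $(\alpha+2)B$ into itself. Brouwer's theorem gives a fixed point, at which $g(u)=z$.

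So the image of $g$ contains $B$. But it lies in finitely many convex hulls of at most $d$ points, and these have volume zero. This is a contradiction. $\blacksquare$

We use Gaussian hypercontractivity [16] in the following form. Let $Y,Y'$ be jointly Gaussian, each with law $\mathcal N(u,\sigma^2I)$, and with cross-covariance $\rho\sigma^2I$ for some $\rho\in[0,1]$. Then every bounded Borel $h\ge0$ satisfies
$$\mathbb E[h(Y)h(Y')]\le\big(\mathbb E\,h(Y)^{1+\rho}\big)^{2/(1+\rho)}.\tag{4}$$

**Proof of Theorem 6.2.** Define
$$C_o=\{u\in nB:\ M(o\mid u)>0,\ \|o-u\|\le n/2\}.$$
Let $f_o(u)=M(o\mid u)$ on $C_o$, and $f_o(u)=0$ elsewhere. Then $\sum_of_o\le1$.

Draw $x_1,y_1,\dots,x_k,y_k$ independently from $\mathcal N(0,(\sigma^2/k)I)$. Choose $\sigma$ small enough that Lemma D.1 applies and that all $2k$ vectors lie in $B$ with probability at least $1/2$. Take $u^*$ from the lemma with $\alpha=n/2$. Fix each remaining row to $u^*/(n-k)$, which has norm below $1$ because $n-k\ge n/2+3$.

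For $s\in\{-1,1\}^k$, let $Y_s$ be the sum of the resulting dataset. On output $o$, the guesser chooses an $s$ that maximizes $f_o(Y_s)$, and abstains on the fixed rows.

Fix pairs that lie in $B$. A wrong decision on input $s$ requires $f_o(Y_{s'})\ge f_o(Y_s)$ for some $s'\ne s$. So the probability of an accurate output together with a wrong decision is at most
$$\mathrm{Err}(Z)=2^{-k}\sum_s\sum_{s'\ne s}\sum_o\sqrt{f_o(Y_s)f_o(Y_{s'})}.$$

We now average this expression over the Gaussian pairs. If $s$ and $s'$ differ in $j$ places, then $Y_s$ and $Y_{s'}$ have law $\mathcal N(u^*,\sigma^2I)$ and correlation $\rho=1-j/k$. Apply (4) to $h=\sqrt{f_o}$, and then Hölder's inequality, using that $h$ vanishes outside $C_o$:
$$\mathbb E\sqrt{f_o(Y_s)f_o(Y_{s'})}\le\mathbb E[f_o(Y_s)]\cdot\Pr[Y_s\in C_o]^{\frac{1-\rho}{1+\rho}}\le\mathbb E[f_o(Y_s)]\cdot K^{-j/(2k)}.$$
The condition on $k$ gives $K^{-1/(2k)}\le(\ln K)^{-2}$ and $k\le(\ln K)/4$. Summing over $o$ and $s'$,
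$$\mathbb E\,\mathrm{Err}(Z)\le\big(1+K^{-1/(2k)}\big)^k-1\le e^{1/(4\ln K)}-1\le\frac1{2\ln K}.$$
The pairs lie in $B$ with probability at least $1/2$, so some choice of pairs in $B$ has $\mathrm{Err}(Z)\le1/\ln K$. Inaccurate outputs add at most $\gamma$ to the failure probability. $\blacksquare$

*Remark.* Fixed rows are not essential here. Replace each fixed row $z$ by the pair $(z,z+\eta e_1)$, and keep the same guesser. Averaged over the Gaussian pairs, the probability of an accurate output and a correct decision changes by at most
$$\sup_{\|v\|\le n\eta}\sum_o\mathbb E|f_o(Y_s+v)-f_o(Y_s)|.$$
This tends to zero with $\eta$, by continuity of translation in $L^1$.

### D.2 Aggregators That Evade Every Choice of Canaries

**Proof of Theorem 6.3.** Put $g=12d$ and $h=2g(d+1)$. For $j=0,\dots,d$, define the disjoint grids
$$\Lambda_j=h\Big(\mathbb Z^d+\frac j{d+1}(1,\dots,1)\Big).$$
Let $A$ be the exponential mechanism [15] on their union:
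$$A(o\mid u)\propto\exp(-\|o-u\|_\infty/4).$$
Changing one row moves $u$ by at most $2$, and so changes each weight by a factor of at most $e^{1/2}$. Hence $A$ is $1$-DP.

Let $Q(u)$ consist of the $d+1$ points obtained by rounding $u$ coordinatewise to each grid, with ties rounded up. They are within $\ell_\infty$ distance $h/2$ of $u$, and all other grid points are at distance at least $h/2$.

We claim that $A(Q(u)\mid u)\ge1/2$. In each coordinate, the rounding boundaries of the grids are spaced $2g$ apart. So each coordinate of $u$ is at distance less than $g$ from the boundaries of at most one grid. There are $d$ coordinates and $d+1$ grids, so some point of $Q(u)$ is within distance $h/2-g$ of $u$.

For $r\ge0$, each grid has at most $(2r+3)^d\le3^{(r+1)d}$ points at distance in $[h/2+rh,\ h/2+(r+1)h)$. The total weight outside $Q(u)$, divided by the largest weight inside, is therefore at most
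$$(d+1)\sum_{r\ge0}3^{(r+1)d}e^{-(g+rh)/4}\le(d+1)\sum_{r\ge0}\big(3^de^{-3d}\big)^{r+1}\le\frac{d+1}{6^d-1}<1.$$
This proves the claim.

Form a list containing $\lfloor4(d+1)A(o\mid u)\rfloor$ copies of each $o\in Q(u)$. Order it by $\ell_\infty$ distance from $u$, breaking ties by grid index. Its length is at least $2(d+1)-(d+1)\ge L$. The aggregator $M^*$ returns a uniformly random entry among the first $L$. Its Euclidean error is at most $\sqrt d\,h/2\le24d^{5/2}$, and
$$M^*(o\mid u)\le4K\,A(o\mid u).\tag{5}$$

Take $t=\ln\ln(4K)+4$. By (5) and Lemma 3.4, every AORA audit of $M^*$ has
$$\Pr[\hat\varepsilon>t]\le4K\,\beta^{e^{t-1}/5}\le4K\,(4K)^{-4}.\qquad\blacksquare$$

**Proof of Proposition 6.4.** Let $\varphi(D)=\lfloor\sqrt d\sum_iD_i\rfloor/\sqrt d$, with the floor taken coordinatewise. This statistic is within distance $1$ of the sum and has sensitivity at most $4$.

The map $s\mapsto\varphi(Z(s))$ is determined by which of at most $H=2^nd(2n\sqrt d+1)$ affine inequalities in $Z\in\mathbb R^{2nd}$ hold. There is one inequality for each $s$, each coordinate and each integer threshold. By the standard bound for halfspace arrangements, there are at most $(H+1)^{2nd}$ truth patterns. So there is a size bound $N$ that is polynomial in $nd$.

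Let $A$ add $\mathcal N(0,\sigma^2I)$ to $\varphi(D)$ and round the result to $\mathbb Z^d$. For a suitable $\sigma=O(\sqrt{\ln N})$, this is $(1,N^{-4})$-DP [7]. By Markov's inequality, $A$ solves the task of returning a point within distance $(2\sigma+1)\sqrt d$ of $\varphi(D)$. Corollary 4.2 gives a deterministic solution with the claimed level. It is a function of $\varphi(D)$, and hence an aggregator. $\blacksquare$

**Proof of Corollary 6.5.** The lower bound follows from (1) and Theorem 6.2 with $k=\lfloor\ln K/(4\ln\ln K)\rfloor$. If $n\ge48d^{5/2}$, then $M^*$ is $0$-accurate, and Theorem 6.3 gives the upper bound.

If $L=1$ and $C\sqrt{d\ln d}\le n<48d^{5/2}$, use Proposition 6.4 instead. Its error is at most $n/2$ for large enough $C$, and $\ln\ln(nd)=\ln\ln K+O(1)$. $\blacksquare$

### D.3 Beyond Pairs

**Proof of Proposition 6.6.** For the first part, define $C_o$ as in the proof of Theorem 6.2, with $C_o=\emptyset$ for outputs that the aggregator never produces. Take $\xi$ and $u^*$ from Lemma D.1. Fix rows $2,\dots,n$ to $u^*/(n-1)\in B$. Draw $D_1$ from the law of $\xi$ conditioned on $\xi\in B$, an event of probability at least $1/2$. Then
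$$\Pr[u^*+D_1\in C_o]\le2/K\qquad\text{for every }o.$$

The auditor reports $t=\ln(\beta K/2)$ if $u^*+D_1\in C_O$, and $0$ otherwise. On the given aggregator, it reports $t$ with probability at least $1-\gamma$.

For validity, it suffices to consider algorithms $M'$ with $\varepsilon(M')<t$. Replacing the first row of the input by $0$ makes the output independent of $D_1$, and changes probabilities by a factor of at most $e^{\varepsilon(M')}$. So the auditor reports $t$ with probability at most $2e^{\varepsilon(M')}/K\le\beta$.

For the second part, let $M'$ be the equal mixture of $M^*$ and the $1$-DP algorithm $A$ in (5). Pointwise,
$$\tfrac12A\le M'\le\tfrac{4K+1}2A,$$
so $\varepsilon(M')\le1+\ln(4K+1)$. A valid auditor exceeds this value on $M'$ with probability at most $\beta$. Since $M^*\le2M'$ pointwise, it does so on $M^*$ with probability at most $2\beta$. $\blacksquare$
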